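# Efficient Coding of a Diffusing Position by Grid Cell Modules Comes within an Iterated Logarithm of the Spike-Rate Limit

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Weiss Mosheiff, Agmon, Moriel and Burak optimized a nested grid cell code for an animal that performs a random walk. With $N$ cells in a fixed number $m$ of modules, their theory gives a mean square error of order $N^{-1+2^{-m}}$. Here we prove that, for $m\ge2$, the error can be reduced to order $N^{-1}\ln\cdots\ln N$, with $m-1$ logarithms and with all ambiguity errors included. We assume Brownian motion, Poisson spikes, a fixed smooth tuning curve, and dense coverage of phases. The result is optimal, including its leading constant, among codes with integer spacing ratios. It is also optimal among arbitrary grid codes that must tolerate a fixed small perturbation of their spacing ratios and orientations. In both settings, an optimal code places a fraction of its cells tending to one in the finest module, and its spacings are bounded below by a tower of exponentials. The gain comes from a readout in which each module measures the animal's displacement for the next coarser one.

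## INTRODUCTION

Grid cells respond periodically to position (Hafting et al., 2005) and fall into a few modules with distinct spacings (Stensola et al., 2012). Theories of efficient coding ask how the spacings and population sizes should be chosen (Fiete et al., 2008; Mathis et al., 2012; Wei et al., 2015; reviewed by Dorrell and Whittington, 2026). Most treat position as static.

The closest predecessor of this work is the dynamic theory of Weiss Mosheiff et al. (2016). It computes the local error with which one module tracks a random walk, and requires this error to be a small fraction of the next finer spacing. Optimization then gives populations that double from each module to the next finer one, and spacing ratios that approach $\sqrt2$.

Two questions remain. First, what is the optimum when the objective includes the large errors caused by periodicity, which can dominate in multiscale codes (Mathis et al., 2013)? Second, must each module be accurate on its own? Its useful integration time is limited by the animal's motion, but that motion is also observed by the other modules.

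We answer these questions asymptotically, for codes with integer ratios and for codes whose parameters are set only within a tolerance. Several ingredients have precedents. Continuity of motion and the exchange of velocity signals have been proposed as ways to protect grid codes (Sreenivasan and Fiete, 2011; Mosheiff and Burak, 2019). Yao and Yoon (2025) recover trajectories by lifting the phase of a single module, and Burak et al. (2010) correct retinal spikes for estimated motion. Stemmler et al. (2015) combine population vectors from coarse to fine. Variational descriptions of cycle slips come from the theory of phase tracking (Fischler and Schuss, 2007; Ezri et al., 2008). To our knowledge, the iterated logarithm, its matching lower bound, and the resulting allocation are new.

## RESULTS

### Encoding and the full readout error

Identify the plane with $\mathbb C$. Let $\Lambda=\mathbb Z+e^{\mathrm i\pi/3}\mathbb Z$, and write $\|u\|$ for the distance from $u$ to $\Lambda$. A *code* consists of $m$ modules. Module $j$ has lattice $z_j\Lambda$, spacing $\lambda_j=|z_j|$, and $n_j\ge0$ cells, with $\sum n_j=N$. We number the modules **from fine to coarse**, $\lambda_1\le\dots\le\lambda_m$.

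Time $t\ge0$ runs backward from the present. The trajectory is
$$X_t=x+\sqrt{2D}\,B_t,\qquad |x|\le L,$$
where $B$ is a standard planar Brownian motion and $x$ is the unknown current position.

As in Weiss Mosheiff et al. (2016), population sizes are real numbers, and the preferred phases cover the unit cell densely and uniformly. Precisely, each spike is labelled by its module and by the preferred phase $\phi\in\mathbb C/\Lambda$ of its cell. Given $X$, the modules emit independent Poisson processes with intensities
$$n_jr\,f(\phi-X_t/z_j)\,d\phi\,dt .\tag{1}$$
Here $r$ is the mean firing rate. The tuning curve $f$ is a fixed, smooth, strictly positive probability density on $\mathbb C/\Lambda$, invariant under rotation by $60^\circ$. We assume that its Fourier coefficient $f_1$ at the shortest nonzero reciprocal lattice vectors does not vanish. Periodic sums of Gaussian fields satisfy these conditions.

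The error of a code is
$$\mathcal E=\inf_{\hat x}\ \sup_{|x|\le L}\mathbb E|\hat x-x|^2,$$
where $\hat x$ ranges over all decoders of the past spikes. The natural units of resolution and range are
$$\delta=\sqrt{D/(Nr)},\qquad R=L/\delta .$$
The animal moves a distance of order $\delta$ between consecutive spikes of the population. We assume $R\ge1$. Every code then has $\mathcal E\ge c\delta^2$ (Lemma 4), which we call the spike-rate limit.

In the earlier theory, a module holding a fixed fraction of the cells has a local squared error of order $\lambda\delta$. Each refinement step therefore takes a square root of $\lambda/\delta$. For fixed $m$ and a fixed safety factor, the finest spacing is of order $\delta R^{2^{1-m}}$, and the predicted error is
$$\Delta^2\asymp\delta^2R^{2^{1-m}}.\tag{2}$$
By Lemma 4, no decoder improves on this order for that code.

### Slips of a single module

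Three quantities describe the tuning curve:
$$I=\frac12\int\frac{|\nabla f|^2}{f},\qquad h(u)=1-\int\sqrt{f(\phi)f(\phi+u)}\,d\phi,\qquad \ell=\inf_\gamma\int_\gamma\sqrt{h(u)}\,|du| .$$
The infimum is over polygonal paths from $0$ to another point of $\Lambda$. The constant $I$ is the Fisher information per spike in each direction.

A module can measure displacements much larger than its spacing by counting periods. Occasionally the count slips. We show that the slip rate is governed by the exponential $e^{-\ell a/2}$, where
$$a=\lambda\sqrt{nr/D}.$$
Between slips, the measured displacement can be subtracted from the spikes of a coarser module, which can then be read as though the animal were at rest. An integration time of order $e^{\ell a/2}$ resolves a spacing ratio of order $e^{\ell a/4}$. Thus each refinement step should take a logarithm of $\lambda/\delta$, in place of a square root. The theorem below makes this explanation precise.

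### Optimal spacings and population sizes

We consider two optimization problems, with $N$, $m$, $L$, $D$, $r$ and $f$ given.

* **Commensurate codes.** We require $z_{j+1}\Lambda\subset z_j\Lambda$, as for aligned grids with integer ratios. The cost of a code is $\mathcal E$.
* **Arbitrary codes with a tolerance.** Spacings and orientations are unrestricted. Fix any $\eta\in(0,1/2]$. The cost is the supremum of $\mathcal E$ over replacements of $z_2,\dots,z_m$ by values with $|z_j'/z_j-1|\le\eta$. The decoder knows the actual lattices.

Let $\mathcal E^*$ be the infimum of the cost in either problem. Define
$$G_m=R,\qquad G_j=\max(1,\ln G_{j+1}),\qquad G=G_1,\qquad \kappa=\frac8\ell\sqrt{\frac2I}.$$
Thus $G$ is the $(m-1)$-fold iterated logarithm of $R$, truncated below at one.

**Theorem.** *In the model of Eq. (1), the following statements hold for both problems. The constants $c,C>0$ depend only on $f$ and $\eta$.*

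*(a) For all $m\ge2$ and $R\ge1$, $\;cG\delta^2\le\mathcal E^*\le CG\delta^2$.*

*(b) If $m\geq2$ and $G\to\infty$, in particular if $N\to\infty$ with the other parameters fixed, then*
$$\mathcal E^*=(\kappa+o(1))\,\frac{D}{Nr}\,G .\tag{3}$$

*(c) In this limit, any sequence of codes with cost $O(G\delta^2)$ eventually has $\lambda_j\ge cG_j\delta$ for every $j$, and its cost is at least $(\kappa-o(1))(N/n_1)G\delta^2$. Any sequence that attains Eq. (3) satisfies*
$$n_1/N\to1,\qquad \lambda_1\sim4G\delta/\ell .$$

*(d) In the same limit, if two additional modules are allowed, the cost in Eq. (3) can be attained using only spikes of age at most $2R^{3/4}/(Nr)$.*

The comparison with Eq. (2), at fixed $L$, $D$ and $r$, is as follows.

| | Earlier optimized code | Present optimum |
|---|---|---|
| Error, 2 modules | $N^{-3/4}$ | $N^{-1}\ln N$ |
| Error, 3 modules | $N^{-7/8}$ | $N^{-1}\ln\ln N$ |
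| Error, 4 modules | $N^{-15/16}$ | $N^{-1}\ln\ln\ln N$ |
| Modules needed for error $O(1/N)$ | about $\log_2\ln N$ | $\log^*N+O(1)$ |
| Share of the finest module, fixed $m$ | $1/(2-2^{1-m})$ | tends to $1$ |

Here $\log^*N$ is the number of logarithms needed to bring $N$ to at most one. By (c), retaining the doubling rule for population sizes costs asymptotically a factor of at least $2-2^{1-m}$, even if the spacings and decoder are optimized anew.

### Implications for dynamic readout

The decoder that attains Eq. (3) passes information in both directions. Displacements travel from fine modules to coarse ones, and positions travel from coarse to fine. The finest module is read with an exponential kernel, with the time constant identified by Weiss Mosheiff et al. (2016).

The gain does not require longer memory. The longest time constant of the earlier readout is at least of order $R/(Nr)$. Part (d) uses an asymptotically shorter history.

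## DISCUSSION

With a fixed number of modules, the conclusion that fine modules need the most cells holds in a stronger form than the doubling rule. The coarse modules need only correct rare slips, and a vanishing fraction of the population suffices for this task.

The prediction for spacings changes. In the same limit, the optimal ratio $\lambda_2/\lambda_1$ diverges, whereas measured ratios are near $1.4$ (Stensola et al., 2012). This is not a quantitative prediction for rodents. At realistic values of $N$ and $m$, $G$ is of order one, and the theorem determines only the order of the error.

The lower bound by $G$ does not cover an individual code with exactly specified incommensurate lattices. Such codes can exploit arithmetic relations between periods (Fiete et al., 2008; Vágó and Ujfalussy, 2018) and may do better, although they remain subject to the spike-rate limit. We have also not treated walls, finite sampling of phases, correlated noise, or other statistics of motion.

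## EXPERIMENTAL PROCEDURES

From now on we choose units with $D=Nr=1$. Then $\delta=1$, $L=R$, module $j$ fires at total rate $\nu_j=n_j/N$, and $a_j=\lambda_j\sqrt{\nu_j}$.

For a single module we also use *module units*, dividing positions by $z_j$ and multiplying times by $\nu_j$. Its lattice is then $\Lambda$, its total rate is one, and $X_t=x+\sqrt2B_t/a$. In these units put $W=a\ln a$. Ties in the definitions below are broken by fixed rules.

### Optimized code

Fix $\epsilon\in(0,1]$ and let $G$ be large. Set
$$\lambda_1=\frac{4(1+\epsilon)G}{\ell},\qquad \lambda_j=G_jG_{j-1}\ \ (1<j<m),\qquad \lambda_m=16R,\qquad \nu_j=\frac1{G_{j-1}}\ \ (j\ge2).\tag{4}$$
The remaining cells go to module 1, so $\nu_1=1-O(1/G)$. For $j<m$, module $j$ measures displacement over the time $T_j=G_{j+1}^{2+\epsilon}$.

### Displacement decoder

Work in module units. Divide a window of duration $W$ into $K=\lceil\sqrt a\rceil$ equal steps, and put $\omega=a^{-1/5}$. Let $\mathcal P$ consist of the continuous paths that are linear on each step, have vertices in $a^{-2}\mathbb Z^2$, start within distance 2 of the origin, and move at most $2\omega$ per step. The estimate for the window is the path $y\in\mathcal P$ that maximizes
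$$F(y)=\sum_{\text{spikes }(t,\phi)}\ln f(\phi-y_t)-S(y),\qquad S(y)=\frac{a^2}4\int|\dot y|^2dt .$$

To cover a duration $T\ge W$, compute these estimates $\hat X^i$ on the windows
$$U_i=[iW/2,\ iW/2+W],\qquad 0\le i<M=\lceil2T/W\rceil .$$
All of them lie in $[0,2T]$. Put $w_0=0$, and let $w_{i+1}-w_i$ be the lattice point nearest to the mean of $\hat X^i-\hat X^{i+1}$ on $U_i\cap U_{i+1}$. On the first half of $U_i$, estimate $X_t-x$ by
$$Y_t=\hat X^i_t+w_i-\hat X^0_0 .\tag{5}$$

### Population vector decoder

Let $k_1,k_2$ be shortest vectors that generate the reciprocal lattice, and put $\chi(\phi)=(e^{\mathrm ik_1\cdot\phi},e^{\mathrm ik_2\cdot\phi})$. Consider a module with parameters $(z,\nu)$, a window of duration $T$, and a displacement estimate $Y$. Form
$$V=\frac1{f_1\nu T}\sum_{\text{spikes}}\chi(\phi-Y_t/z).\tag{6}$$
The estimate of $x$ modulo $z\Lambda$ is $z\hat\phi$, where $\hat\phi$ minimizes $|V-\chi(\hat\phi)|$.

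### Exponential kernel decoder

In module units, obtain a preliminary estimate $y$ from Eq. (6) on $[W,2W]$ with $Y=0$. Let $g$ be the probability density on $[0,W]$ proportional to $e^{-t/\tau}$, where $\tau=a/\sqrt{2I}$. The refined estimate, modulo $\Lambda$, is
$$\hat y=y+\sum_{\text{spikes in }[0,W]}g(t)\,\psi(\phi-y),\qquad \psi=-\frac{\nabla f}{If}.\tag{7}$$

### Combining the modules

Obtain $y_1$ from module 1 by Eq. (7). For $j<m$, obtain $y_{j+1}$ from module $j+1$ by Eq. (6) on $[0,T_j]$, using the displacement measured by module $j$. Starting from $\hat x_{m+1}=0$, let $\hat x_j$ be the point of $y_j+z_j\Lambda$ nearest to $\hat x_{j+1}$. The output is $\hat x_1$.

## SUPPLEMENTAL INFORMATION

Constants may depend on $f$ and on parameters declared fixed. Neither they nor the $o(1)$ terms depend on $m$ or $x$.

### Preliminaries

Rotational symmetry implies that $f$ is even and that its Fisher matrix is $I$ times the identity. Near zero, $h(u)\sim I|u|^2/8$. If $h(u)=0$, then $u$ is a period of $f$, and $f_1\ne0$ forces $u\in\Lambda$. Hence
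$$c\|u\|^2\le h(u)\le\min(1,C\|u\|^2),\tag{8}$$
and $\ell>0$.

The *affinity* of two laws is $\int\sqrt{dP\,dP'}$, and their *overlap* is the mass of $P\wedge P'$. By Cauchy–Schwarz, the overlap is at least half the squared affinity. By the exponential formula for Poisson processes, the spike laws of module $j$ along two fixed trajectories $y,y'$ have affinity
$$\exp\Big[-\nu_j\int h\big((y_t-y'_t)/z_j\big)dt\Big].\tag{9}$$

### Accuracy of the phase estimates

**Lemma 1.** *In Eq. (6), suppose that $\nu T\ge1$ and that, given $X$, the estimate $Y$ is independent of the spikes used. Let $\Gamma$ be the mean of $|X_t-x-Y_t|$ over the window. Then*
$$\operatorname{dist}(z\hat\phi-x,\,z\Lambda)\le C_0\Gamma+|z|\zeta,$$
*where $\mathbb E\zeta^{2p}\le C_p(\nu T)^{-p}$ for every integer $p\ge1$.*

*Proof.* The conditional expectation $\bar V$ of $V$ given $X,Y$ is the time average of $\chi((X_t-Y_t)/z)$. Thus $|\bar V-\chi(x/z)|\le C\Gamma/|z|$. Since $|\chi(\phi)-\chi(\phi')|\ge c\|\phi-\phi'\|$, the definition of $\hat\phi$ gives $\|\hat\phi-x/z\|\le C|V-\chi(x/z)|$. Take $\zeta=C|V-\bar V|$. Each real component of $\nu T(V-\bar V)$ is, conditionally, a centered Poisson sum of bounded terms. Its cumulants are $O(\nu T)$, so its moment of order $2p$ is $O((\nu T)^p)$. ∎

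**Lemma 2.** *In module units, as $a\to\infty$, the estimate (7) satisfies*
$$\mathbb E\|\hat y-x\|^2\le(1+o(1))\,\frac2a\sqrt{\frac2I},\qquad \mathbb E\|\hat y-x\|^4=O(a^{-2}).$$

*Proof.* Choose the representative of $y$ nearest to $x$, and put $\rho=\sup_{t\le W}|X_t-y|$. Lemma 1 and Brownian scaling give $\mathbb E\rho^8=O((\ln a/a)^4)$. For $Z$ with density $f$, Taylor expansion gives, for all $u$,
$$\mathbb E\psi(Z+u)=u+O(|u|^2),\qquad \mathbb E|\psi(Z+u)|^2=2/I+O(|u|).$$
Given $X$, the spikes in $[0,W]$ are independent of $y$. Therefore
$$\hat y-x=\int g(t)(X_t-x)\,dt+O(\rho^2)+H,$$
where, given $X$ and $y$, $H$ is a centered Poisson sum with mean square $(2/I+O(\rho))\int g^2$.

The first term is Gaussian, with mean square $4a^{-2}\int_0^W(\int_t^Wg)^2dt\sim2\tau/a^2$. The second has mean square $o(1/a)$. Finally, $\mathbb E|H|^2\sim1/(I\tau)$. Substituting $\tau$ proves the first claim. The second follows from the same decomposition and $\mathbb E|H|^4\le C[(\int g^2)^2+\int g^4]=O(a^{-2})$. ∎

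### Accuracy of the displacement estimate

**Lemma 3.** *Fix $0<\theta<\ell/2$ and $0<\epsilon_0<1$. In module units, for large $a$ and $W\le T\le e^{\theta a}$, the estimate (5) satisfies*
$$\mathbb E(\Gamma-\epsilon_0)_+^2\le e^{-ca},\qquad\text{where}\quad \Gamma=\frac1T\int_0^T|X_t-x-Y_t|\,dt .$$

*Proof. Step 1: one window.* Translating $X$ by a lattice vector does not affect the spikes, so suppose that it starts in the unit disc. Call the window *regular* if it contains at most $2W$ spikes and, during each step, $X$ stays within $\omega$ of its value at the start of that step. Poisson and Brownian tail bounds give
$$\mathbb P(\text{not regular})\le e^{-cW}+CKe^{-c\omega^2a^2K/W}\le e^{-c'a\ln a}.$$

Let $[X]$ be obtained by rounding $X$ to $a^{-2}\mathbb Z^2$ at the step boundaries and interpolating linearly. In a regular window, $[X]\in\mathcal P$ and $\sup|X-[X]|\le3\omega$. For $y,y'\in\mathcal P$ we use three estimates.

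* An increment of $X$ over a step exceeds $s$ in modulus with probability $e^{-a^2s^2K/(4W)}$. Rounding changes it by at most $2a^{-2}$. Hence $\mathbb P([X]=y)\le\exp[-S(y)+2\omega K^2/W]=e^{-S(y)+o(1)}$.
* Let $Q_y$ be the spike law along $y$. In a regular window with $[X]=y$, the density of the spike law along $X$ relative to $Q_y$ is at most $e^{CW\omega}=e^{o(a)}$, because $\ln f$ is Lipschitz.
* Markov's inequality for $e^{(F(y')-F(y))/2}$ and Eq. (9) give
$$Q_y\big(F(y')\ge F(y)\big)\le\exp\Big[\tfrac12S(y)-\tfrac12S(y')-\int h(y'-y)\,dt\Big].$$

Define the action
$$A(u)=\int\Big(\frac{a^2}{16}|\dot u|^2+h(u)\Big)dt .$$
Multiply the three estimates and use $|\dot y|^2+|\dot y'|^2\ge|\dot y'-\dot y|^2/2$. This gives
$$\mathbb P(\text{regular},\ [X]=y,\ \hat X=y')\le e^{-A(y'-y)+o(a)}.$$
For fixed $\vartheta>0$, call the window *$\vartheta$-good* if it is regular and $A(\hat X-[X])\le\vartheta a$. Since $|\mathcal P|\le(Ca^4)^{K+1}=e^{o(a)}$, summing over pairs gives
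$$\mathbb P(\text{not $\vartheta$-good})\le e^{-\vartheta a+o(a)},\tag{10}$$
uniformly in the starting point.

*Step 2: a good window contains no slip.* Fix $\vartheta\in(\theta,\ell/2)$, and let $u=\hat X-[X]$ in a $\vartheta$-good window. The arithmetic–geometric mean inequality and Eq. (8) give
$$\int\sqrt{h(u)}\,|du|\le2\vartheta,\qquad \frac1W\int\|u\|^2dt\le\frac C{\ln a}.\tag{11}$$
Fix $0<\rho<\min(1/4,\ \ell/2-\vartheta)$. By the second bound, $u$ comes within $\rho$ of some $v\in\Lambda$. It cannot come within $\rho$ of another lattice point. Otherwise, adding two short segments would join distinct lattice points by a path of weighted length at most $2\vartheta+2\rho<\ell$.

Thus $\sqrt{h(u)}\ge c\rho$ whenever $|u-v|>\rho$, and the first bound yields $\sup|u-v|\le C$. It follows that $|u-v|\le C\|u\|$ throughout the window. By the second bound, $|\hat X-X-v|$ has time average $o(1)$. It is also bounded by a constant.

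Crossing the annulus $\epsilon_0/8\le|u-v|\le\epsilon_0/4$ requires weighted length at least $c\epsilon_0^2$. So if the window is $\vartheta_0$-good for a sufficiently small fixed $\vartheta_0\in(0,\vartheta)$, then $\sup|\hat X-X-v|\le\epsilon_0/2$.

*Step 3: joining the windows.* Return to the untranslated trajectory. If $U_i$ is $\vartheta$-good, let $v_i$ be the lattice vector supplied by Step 2. Otherwise let $v_i$ be the lattice point nearest to $\hat X^i-X$ at the start of $U_i$. Put
$$\rho_i=\sup_{U_i}|\hat X^i-X-v_i|,\qquad \xi_i=(1+\rho_i)\,\mathbf 1\{U_i\text{ is not $\vartheta$-good}\}.$$
In every case, $\rho_i$ is at most $a$ plus the oscillation of $X$ on $U_i$. That oscillation has Gaussian tails on the scale $\sqrt{\ln a/a}$. Also $\xi_i\le\xi_i^2$.

By Eq. (10), the conditional expectations of $\xi_i$ and $\xi_i^2$, given the trajectory and spikes on $[0,iW/2]$, are therefore at most $q=e^{-\vartheta a+o(a)}$. Windows whose indices differ by at least two have disjoint interiors, and $M\le e^{\theta a}$. Hence $\Xi=\sum_i\xi_i$ satisfies
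$$\mathbb E\,\Xi^2\le3Mq+M^2q^2\le e^{-ca}.$$

If $U_i$ and $U_{i+1}$ are both $\vartheta$-good, the mean of $\hat X^i-\hat X^{i+1}$ on their overlap is $v_i-v_{i+1}+o(1)$. In that case $w_{i+1}+v_{i+1}=w_i+v_i$. Otherwise these two vectors differ by at most $1+\rho_i+\rho_{i+1}\le C(\xi_i+\xi_{i+1})$. Now write
$$Y_t-(X_t-x)=(\hat X^i_t-X_t-v_i)+(w_i+v_i-v_0)-(\hat X^0_0-x-v_0).$$
Averaging the modulus over $[0,T]$ gives
$$\Gamma\le o(1)+C\,\Xi+\epsilon_0/2+\rho_0\mathbf 1\{U_0\text{ is not $\vartheta_0$-good}\}.$$
The last term has second moment at most $e^{-\vartheta_0a+o(a)}$, by Eq. (10) and the tail bound on $\rho_0$. ∎

### Proof of the upper bounds

Take the code (4), and allow arbitrary perturbations $|z_j'/z_j-1|\le1/2$ for $j\ge2$. Below, $z_j$ and $\lambda_j$ denote the perturbed values. This covers the problem with a tolerance. It also covers the commensurate problem: align the grids and successively round each spacing up to a multiple of the preceding one. For large $G$ we have $\lambda_{j+1}\ge2\lambda_j$ and $\lambda_m\ge8R$.

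Let $d_j=\operatorname{dist}(y_j-x,z_j\Lambda)$ and $d_{m+1}=|x|$. If $d_j+d_{j+1}<\lambda_j/2$ for all $j$, downward induction gives $|\hat x_j-x|=d_j$. Otherwise, let $j$ be the largest index at which this inequality fails. Step $i$ of the readout moves the estimate by at most $\lambda_i$, so
$$|\hat x_1-x|\le d_{j+1}+2\lambda_j\le5(d_j+d_{j+1})\le10\big[(d_j-\lambda_j/8)_++(d_{j+1}-\lambda_j/8)_+\big].$$
Put $\Omega_j=\mathbb E(d_{j+1}-\lambda_j/8)_+^2$, and note that $\Omega_m=0$. Using Lemma 2, we obtain
$$\mathbb E|\hat x_1-x|^2\le\mathbb Ed_1^2+C\frac{\mathbb Ed_1^4}{\lambda_1^2}+C\sum_{j<m}\Omega_j\le(1+\epsilon+o(1))\kappa G+C\sum_{j<m}\Omega_j .\tag{12}$$

Choose $\theta<\ell/2$ with $4\theta(1+\epsilon)/\ell>2+\epsilon$, and choose $\epsilon_0$ with $C_0\epsilon_0\le1/16$. Lemmas 1 and 3, together with $(s-b)_+^2\le s^{2p}/b^{2p-2}$, give
$$\Omega_j\le C\lambda_j^2e^{-ca_j}+C_p\lambda_j^2\left(\frac{\lambda_{j+1}^2}{\lambda_j^2\,\nu_{j+1}T_j}\right)^p,\tag{13}$$
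provided that
$$a_j\ln a_j\le\nu_jT_j\le e^{\theta a_j},\qquad \nu_{j+1}T_j\ge1 .\tag{14}$$

Here $T_j=e^{(2+\epsilon)G_j}$ and $a_1\sim4(1+\epsilon)G/\ell$. For $1<j<m$ we have $G_j\sqrt G/2\le a_j\le\lambda_j\le2G_j^2$. Thus Eq. (14) holds for large $G$. Taking $p=1$ gives $\Omega_j\le CG_j^4e^{-cG_j}$. Because $G_{j+1}=e^{G_j}$, the sum of these terms is $o(1)$, uniformly in $m$. Letting $\epsilon$ tend to zero in Eq. (12) proves the upper bound in (b).

Taking $\epsilon=1$ proves the upper bound in (a) whenever $G$ is at least some constant $G_*>1$. Suppose that $G<G_*\le\ln R$. Use the largest number of modules for which the corresponding value of $G$ is at least $G_*$, and leave the others empty. That value is below $e^{G_*}$, so the error is bounded. If $\ln R<G_*$, the estimate $\hat x=0$ has bounded error.

For (d), insert two modules with spacings $R^{1/3}$ and $R^{2/3}$. Give each the rate $1/\ln R$, taken from module 1. For the three coarsest adjacent pairs, use the duration $R^{3/4}$.

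Condition (14) still holds. For the original module $m-1$, the duration has decreased and $a_{m-1}$ is at most a power of $\ln R$. For the new modules, $a$ is of order $R^{1/3}/\sqrt{\ln R}$ or $R^{2/3}/\sqrt{\ln R}$. All three spacing ratios are $O(R^{1/3})$, so Eq. (13) with $p=25$ bounds each contribution by
$$o(1)+CR^2(R^{-1/12}\ln R)^{25}=o(1).$$
All other windows have durations bounded by a power of $\ln R$. This proves (d). ∎

### Limits on local accuracy

Let $P_x$ be the law of all the spikes. Since $|\hat x|^2+|\hat x-v|^2\ge|v|^2/2$, we have Le Cam's two-point bound
$$\mathcal E\ge\tfrac14|v|^2\operatorname{overlap}(P_0,P_v)\qquad(|v|\le R).\tag{15}$$

**Lemma 4.** *Every code satisfies $\mathcal E\ge c$ and*
$$\frac2{\mathcal E}\le\sqrt{\frac J2}+\frac{4\pi^2}{R^2},\qquad J=I\sum_j\frac{\nu_j}{\lambda_j^2}.\tag{16}$$
*In particular, $\mathcal E\ge c\min(\lambda_1,R^2)$.*

*Proof.* With probability $e^{-1}$, independently of $X$, there is no spike in $[0,1]$. The data then depend on $x$ only through $X_1$, which is Gaussian with mean $x$ and variance 2 per coordinate. So $P_0$ and $P_1$ have overlap at least $c$, and Eq. (15) applies.

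For Eq. (16) we use a path shift in the manner of Bobrovsky and Zakai (1976). Let $g$ be smooth and compactly supported in $[0,\infty)$, with $g(0)=1$. Reveal to the decoder the process
$$X_t-g(t)x=(1-g(t))x+\sqrt2B_t .$$
By the Cameron–Martin formula, its Fisher information about either coordinate of $x$ is $\frac12\int\dot g^2$. Given this process, the spikes contribute $J\int g^2$.

The van Trees inequality states that, in a regular model, the Bayes mean square error of a scalar parameter is at least the reciprocal of the sum of the mean Fisher information and the Fisher information of the prior (Gill and Levit, 1995). Give each coordinate, independently, the prior proportional to $\cos^2(\pi s/R)$ on $[-R/2,R/2]$. Its information is $4\pi^2/R^2$. Applying the inequality to both coordinates gives
$$2/\mathcal E\le\tfrac12\int\dot g^2+J\int g^2+4\pi^2/R^2 .$$
Let $g$ approach $e^{-t\sqrt{2J}}$. The sum of the first two terms tends to $\sqrt{J/2}$. ∎

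### Slips that no decoder can detect

**Lemma 5.** *Let $v$ belong to the lattices of modules $1,\dots,j$, with $16\sqrt{\mathcal E}\le|v|\le R$. Let $u:[0,T]\to\mathbb C$ be a piecewise $C^1$ path from $0$ to $v$, and put*
$$A=\int_0^T\Big(\frac{|\dot u|^2}{16}+\sum_{i\le j}\nu_i\,h(u/z_i)\Big)dt .$$
*Then $j<m$, and*
$$\lambda_{j+1}^2\le C\,T\sup|u|^2\;e^{A+C\sqrt A}.$$

*Proof.* Call modules $1,\dots,j$ fine, and divide time into blocks of duration $T$. The *noise* of a block consists of the increments of $X$, together with the times and offsets $Z=\phi-X_t/z_i$ of the fine spikes. The offsets form Poisson processes with intensities $\nu_if$, independent of $X$. The noises of different blocks are therefore independent, with a common law $P$ that does not depend on $x$.

Let $\Phi$ add $u$ to the trajectory within a block, and subtract $u_t/z_i$ from each offset in that block. Applying $\Phi$ to one block changes none of the observed fine spikes. Within the block the two changes cancel. In subsequent blocks the trajectory is shifted by the common period $v$.

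*The overlap of $P$ and $P'=\Phi P$.* By the Cameron–Martin formula and Eq. (9), their affinity is $e^{-A}$. Let $Q=e^A\sqrt{dP\,dP'}$ and $\mathcal L=\ln(dP'/dP)$. Under $Q$, the trajectory has drift $\dot u/2$. The offsets are independent Poisson processes with intensities $\nu_i\sqrt{f(Z)f(Z+w)}$, where $w=u_t/z_i$.

The Gaussian part of $\mathcal L$ is $\frac12\int\dot u\cdot dX-\frac14\int|\dot u|^2$. Under $Q$ it has mean zero and variance $\frac12\int|\dot u|^2$. The Poisson part is the sum of $\ln[f(Z+w)/f(Z)]$ over the spikes. Its mean vanishes, because $f$ is even and the substitution $Z\mapsto-Z-w$ reverses the sign of the integrand. Its variance is at most $C\sum_i\nu_i\int\|u/z_i\|^2dt$.

By Eq. (8), $\mathbb E_Q\mathcal L^2\le CA$. Jensen's inequality now bounds the mass of $\mu=P\wedge P'$:
$$p=e^{-A}\,\mathbb E_Qe^{-|\mathcal L|/2}\ge e^{-A-C\sqrt A}.\tag{17}$$

*A hidden coin.* Both $\mu$ and $\Phi^{-1}\mu$ are dominated by $P$. We may therefore generate each block as follows. With probability $p$, declare it *ambiguous*, draw its noise from $\Phi^{-1}\mu/p$, and apply $\Phi$ if an independent fair coin shows heads. Otherwise draw from the normalized remainder $P-\frac12(\mu+\Phi^{-1}\mu)$.

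With probability at least $1/2$, one of the first $M=\lceil1/p\rceil$ blocks is ambiguous. On this event, condition on all the choices just described, except the coin of the first ambiguous block. The law of these choices does not depend on $x$.

Compare the alternatives ($x=0$, heads) and ($x=v$, tails). They produce identical fine spikes at all times. Their trajectories differ by at most $2\sup|u|$, and coincide for $t\ge MT$. By Eqs. (8) and (9), the laws of the remaining spikes have affinity at least $e^{-s}$, where
$$s=CMT\sup|u|^2/\lambda_{j+1}^2,$$
or $s=0$ if $j=m$.

Suppose that $s\le1$. Accounting for the event above, for the coin, and for the passage from affinity to overlap, we obtain $\operatorname{overlap}(P_0,P_v)\ge e^{-2}/8$. Equation (15) then gives $\mathcal E\ge|v|^2/(32e^2)>|v|^2/256$, contrary to the hypothesis. Hence $s>1$, and Eq. (17) completes the proof. ∎

### Proof of the lower bounds

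Call a code *$B$-periodic* if, for every $j$, the lattices of its $j$ finest modules share a nonzero vector of length at most $B\lambda_j$. Commensurate codes are $1$-periodic.

*Step 1: every code has a $B$-periodic perturbation, with $B=8/\eta$.* Put $v_1=z_1$. For $j\ge2$, let $v_j$ be the shortest positive integer multiple of $v_{j-1}$ with $|v_j|\ge2\lambda_j/\eta$. By induction, $|v_j|\le4\lambda_j/\eta$.

Let $w\in\Lambda$ be nearest to $v_j/z_j$, and set $z_j'=v_j/w$. Since $|w-v_j/z_j|\le1$ and $|w|\ge1/\eta$, we have $|z_j'/z_j-1|\le\eta$. The vector $v_j$ belongs to $z_i'\Lambda$ for all $i\le j$, and $|v_j|\le B|z_j'|$. The perturbation may reorder the spacings. For any set of finest modules, the vector $v_j$ with the largest original index in that set is then a common period of the required length.

It therefore suffices to bound $\mathcal E$ for $B$-periodic codes with fixed $B\ge1$.

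*Step 2: each module adds at most one exponential.* Put $s=\max(1,16\sqrt{\mathcal E})$ and $b_j=\max(\lambda_j,s)$. A multiple $v$ of the common period of the first $j$ modules satisfies $s\le|v|\le2Bb_j$.

If $2Bb_j\le R$, apply Lemma 5 to the straight path from $0$ to $v$ at unit speed, for which $A\le2|v|$. It gives $j<m$ and $b_{j+1}\le e^{Cb_j}$. Choose $C_1\ge2B$ so large that $C_1e^{Cb}\le e^{C_1b}$ for all $b\ge1$. We claim that
$$C_1b_j\ge G_j\qquad(1\le j\le m).\tag{18}$$
This is immediate if $2Bb_j>R$, which must be the case for $j=m$. Otherwise, downward induction gives $G_{j+1}\le C_1b_{j+1}\le e^{C_1b_j}$, and the claim follows.

For $j=1$, Eq. (18) says that one of $\lambda_1$, $1$ and $16\sqrt{\mathcal E}$ is at least $G/C_1$. In the first two cases Lemma 4 gives $\mathcal E\ge cG$. In the third, $\mathcal E\ge cG^2\ge cG$. This completes (a).

*Step 3: the constant.* Let $G\to\infty$ and $\mathcal E=O(G)$. Then $s=O(\sqrt G)$, so Eq. (18) eventually gives $\lambda_j\ge G_j/C_1$ for every $j$. In particular $\lambda_2\ge e^G/C_1$, and also $R\ge e^G$. Equation (16) becomes
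$$\frac2{\mathcal E}\le\frac{\sqrt{I\nu_1/2}}{\lambda_1}+O(e^{-G}).$$
The last term is negligible compared with the left side. Therefore
$$\mathcal E\ge(1-o(1))\,2\sqrt{\frac2I}\;\frac{\lambda_1}{\sqrt{\nu_1}}=(1-o(1))\,2\sqrt{\frac2I}\;\frac{a_1}{\nu_1}.\tag{19}$$
Since $\lambda_1\ge G/C_1$, it follows that $\nu_1$ is bounded away from zero and that $\lambda_1\asymp a_1\asymp G$.

Fix $\epsilon>0$. Choose a polygonal path $\gamma$ from $0$ to another point of $\Lambda$ whose weighted length is less than $\ell+\epsilon$. Traverse it at speed $4\sqrt{h(\gamma)+\sigma}$, with $\sigma>0$ small. This takes a finite time, and
$$\int\Big(\frac{|\dot\gamma|^2}{16}+h(\gamma)\Big)dt\le\frac12\int\sqrt{h(\gamma)+\sigma}\,|d\gamma|\le\frac\ell2+\epsilon .$$

Apply Lemma 5 with $j=1$ and $u_t=z_1\gamma(\nu_1t/a_1)$. The endpoint has modulus of order $G$, so it eventually lies between $16\sqrt{\mathcal E}$ and $R$. Both the duration and $\sup|u|$ are $O(G)$, and $A\le(\ell/2+\epsilon)a_1$. Taking logarithms gives
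$$2G-O(1)\le2\ln\lambda_2\le(\ell/2+\epsilon)\,a_1+O(\sqrt G).$$
As $\epsilon$ is arbitrary, $a_1\ge(4/\ell-o(1))G$. Together with Eq. (19), this yields
$$\mathcal E\ge(\kappa-o(1))\,G/\nu_1 .$$
Since $\nu_1\le1$, the lower bound in (b) follows. If $\mathcal E\le(\kappa+o(1))G$, the same inequalities force $\nu_1\to1$ and $\lambda_1\sim4G/\ell$.

Finally, in the problem with a tolerance, these conclusions pass from the perturbed code to the original one. Their ordered spacings agree within a factor of two. Only one perturbed spacing is $O(G)$, so it belongs to the original finest module, which was not perturbed. This proves (c) and completes the proof of the theorem. ∎
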